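# FedHorner: Removing Client-Drift from Federated Averaging by Scheduling Alone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In Federated Learning (FL), local training on heterogeneous data pulls the shared model away from the global optimum. The methods that remove this client-drift at the optimal communication cost rely on auxiliary vectors, which must be stored or transmitted. This paper shows that on quadratic objectives no such vector is needed. Unmodified FedAvg, with a predetermined schedule of local step counts and positive server learning rates, reaches relative accuracy $\varepsilon$ from any initialization in $O(\sqrt{\chi}\,\log(2\kappa)\log(2\chi/\varepsilon))$ rounds. Here $\kappa$ is the condition number and $\chi=1+\delta/\mu$, where $\delta$ is the Hessian dissimilarity and $\mu$ the strong convexity constant. If FedProx rounds are also allowed, the factor $\log(2\kappa)$ disappears. The resulting rate matches the lower bound for methods with control variates and momentum. Two further lower bounds delimit the result. Server learning rates above 2 are necessary for it, and it fails for non-quadratic objectives, even when the client gradients differ only by a constant mean shift.

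**INDEX TERMS** Federated Learning, client-drift, client-side optimization, learning rate schedules, Hessian similarity, communication complexity

## I. INTRODUCTION

Federated Learning (FL) trains one model on data that remain distributed over many clients. Its standard algorithm, FedAvg [1], lets each client take several gradient steps and then averages the results. The model is the only vector that is transmitted, and the only vector that survives a round. On non-IID data this simplicity comes with client-drift: long local training converges quickly, but to the wrong point.

Zantalis, Zervas and Koulouras [2] sought a client-side remedy that needs neither state nor additional communication. Their algorithm, FedZMG, projects local gradients onto the zero-mean hyperplane. Its analysis improves a constant in the $O(1/T)$ rate of FedAvg, provided that the initialization satisfies $\mathbf 1^T(w_0-w^*)=0$. The underlying question is broader: can an algorithm that keeps and sends only the model be as fast as the algorithms that correct drift explicitly?

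This paper answers the question positively for quadratic objectives, the setting of the known trade-offs between drift and speed. Only the hyperparameters change between rounds. The proposed schedule, FedHorner, makes the model itself carry out Horner's rule for a preconditioned Chebyshev polynomial.

The contributions are the following. Theorem 1 shows that scheduled FedAvg converges geometrically at the accelerated similarity rate, with only a logarithmic dependence on the condition number. Theorem 2 adapts a known lower bound to show that this rate is optimal up to that logarithm. Theorem 3 shows that all schedules with server learning rates in $[0,2]$ are exponentially slower. Theorem 4 shows that no schedule achieves a comparable guarantee on general smooth, strongly convex objectives.

Section II reviews related work, Section III describes the schedule, and Section IV contains the proofs. Section V discusses the results and their limitations, and Section VI concludes.

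## II. BACKGROUND AND RELATED WORK

With fixed hyperparameters, FedAvg and FedProx [3] generally have incorrect fixed points [4]. On quadratics, local training applies a spectral filter to each client's Hessian. Charles and Konečný [5] showed that this filter trades accuracy for conditioning. Wang [6] determined the sharp trade-off for a fixed positive filter, and lists changing filters as outside its scope. Patel et al. [7], [8] proved polynomial lower bounds for Local SGD with fixed hyperparameters, including under Hessian similarity. Decaying learning rates restore convergence at a polynomial rate [9], and Richardson–Romberg extrapolation cancels the leading term of the bias [10].

Geometric rates governed by Hessian similarity are obtained by correcting drift explicitly. DANE [11] gives the clients the global gradient as well as the model. SCAFFOLD [12] uses control variates and needs $\tilde O(1+\delta/\mu)$ rounds on quadratics. DiSCO [13] and accelerated gradient sliding [14] reduce this to $\tilde O(\sqrt{1+\delta/\mu})$, matching the lower bound of Arjevani and Shamir [15]. All of these methods maintain vectors other than the model.

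Several earlier ideas are used below. Acceleration through step sizes alone goes back to Young [16], and was developed further by Altschuler and Parrilo [17]. Phase III resembles Halpern's anchored iteration [18]. The product in Lemma 2 is related to the repeated-squaring solver of Peng and Spielman [19]. Theorem 3 uses nearly aligned Hessians in the spirit of [7]. Theorem 4 uses Nesterov's chain [20] with flat regions as in [21]. The new element is the construction of a drift-free preconditioned iteration from ordinary FedAvg rounds.

## III. PROPOSED ALGORITHM: FEDHORNER

### A. PROBLEM FORMULATION

The objective is
$$\min_{w\in\mathbb R^d}F(w)=\sum_{k=1}^Kp_kF_k(w),\qquad p_k>0,\quad\sum_kp_k=1 .$$
Each $F_k$ is $\mu$-strongly convex and $L$-smooth, with minimizer $b_k$ and minimum $F_k^*$. The global minimizer is $w^*$, the global minimum is $F^*$, and $\kappa=L/\mu$. Heterogeneity is measured as in [2], [9], and errors are stated relative to $\Gamma_0$:
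$$\Gamma=F^*-\sum_kp_kF_k^*,\qquad \Gamma_0=\Gamma+F(w_0)-F^* .$$

In a round, each client receives $w$ and computes a local model $U_k(w)$. The next global model is
$$w^+=w+\gamma\sum_kp_k\big(U_k(w)-w\big),\tag{1}$$
where $\gamma$ is the server learning rate. The clients can equally apply $\gamma$ before uploading, in which case the server only averages. Two types of rounds are considered.

- In a FedAvg round $\mathsf{Avg}(E,\gamma)$, $U_k(w)$ is the result of $E$ gradient steps on $F_k$ with client learning rate $\eta$. The value $E=\infty$ means $U_k(w)=b_k$.
- In a FedProx round $\mathsf{Prox}(\lambda,\gamma)$, $U_k(w)$ minimizes $F_k(z)+\frac\lambda2\|z-w\|^2$ over $z$.

A *schedule* is a list of rounds fixed before training.

### B. ALGORITHM DESCRIPTION

The inputs are $\mu$, $L$, a dissimilarity bound $\delta\le L-\mu$ (Assumption 2 below), and a target $\varepsilon\in(0,1)$. Set
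$$\eta=\frac1{2L},\quad\lambda=\mu+\delta,\quad\chi=\frac\lambda\mu,\quad a=\frac1{162\chi},\quad n=\Big\lceil7\sqrt\chi\,\ln\big(16\sqrt{\chi/\varepsilon}\big)\Big\rceil .$$
After one initial round, the schedule runs $n$ cycles of three phases.

#### 1) PHASE I: LONG GRADIENT ROUND

The round $\mathsf{Avg}(1,\bar\gamma)$ is executed, where
$$\bar\gamma=\frac1{\eta\theta},\qquad\theta=\frac{\mu\sqrt\varepsilon}{1296\,n(\ell+1)\sqrt\kappa},$$
and $\ell$ is the number of rounds in Phase II. The model becomes $w-\nabla F(w)/\theta$, which is essentially a large multiple of the global gradient.

#### 2) PHASE II: PRECONDITIONING BLOCK

Ordinary local training now acts on this large vector as a preconditioner. There are two variants, each with a scale $\Lambda\ge2\lambda$.

- **Variant A.** Let $m=\lfloor\log_4(L/\lambda)\rfloor$. Run $\mathsf{Avg}(E,\frac12)$ for $E=1,4,\dots,4^{m-1}$ and then for $E=4^{m-1},\dots,4,1$. Here $\ell=2m$ and $\Lambda=4/(4^m\eta)$. The block is empty if $m=0$.
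- **Variant B.** Run $\mathsf{Prox}(\lambda,1)$. Here $\ell=1$ and $\Lambda=2\lambda$.

#### 3) PHASE III: RETURN ROUND

Let $T_n$ be the Chebyshev polynomial of degree $n$, and define $e_0=1,e_1,\dots,e_n$ by
$$r(x)=\frac{T_n\big(\frac{1+a-2x}{1-a}\big)}{T_n\big(\frac{1+a}{1-a}\big)}=\sum_{j=0}^ne_j(-x)^j .\tag{2}$$
All $e_j$ are positive. Put $s_j=e_j/e_{j-1}$. The cycle with index $j$ ends with $\mathsf{Avg}(E_*,1-\theta s_j/\Lambda)$, in which the clients train almost to convergence. The total number of rounds is $R=1+n(\ell+2)$, and $E_*$ is any value with
$$E_*\ge2\kappa\ln\Big(12R\,7^n(1+\bar\gamma)^R\sqrt{\kappa/\varepsilon}\Big).\tag{3}$$

**Algorithm 1: FedHorner Pseudocode**

```
Input: any initial model w
run Avg(E*, 1)
for j = n, n-1, ..., 1:
    run Avg(1, 1/(ηθ))                 // Phase I
    run the block of Variant A or B    // Phase II
    run Avg(E*, 1 - θ s_j / Λ)         // Phase III
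return w
```

## IV. THEORETICAL ANALYSIS

### A. ASSUMPTIONS AND GEOMETRIC PROPERTIES OF A ROUND

- **Assumption 1.** $F_k(w)=F_k^*+\frac12(w-b_k)^TH_k(w-b_k)$, where $H_k$ is symmetric and $\mu I\preceq H_k\preceq LI$.
- **Assumption 2.** With $H=\sum_kp_kH_k$, it holds that $\sum_kp_k(H_k-H)^2\preceq\delta^2I$.

Assumption 2 is weaker than $\max_k\|H_k-H\|\le\delta$, and it always holds with $\delta=L-\mu$. The Hessians need not commute, and the minimizers $b_k$ are arbitrary.

Under Assumption 1, $U_k(w)=b_k+\Pi_k(w-b_k)$. For FedAvg, $\Pi_k=Q_k^E$ with $Q_k=I-\eta H_k$. For FedProx, $\Pi_k=\lambda(H_k+\lambda I)^{-1}$. In both cases $0\preceq\Pi_k\preceq I$, and (1) becomes
$$w^+=w-\gamma\sum_kp_k(I-\Pi_k)(w-b_k).\tag{4}$$
Every round is therefore affine, and it is non-expansive when $0\le\gamma\le2$.

Rounds commute with translations. For the convergence analysis, the origin is placed so that
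$$\sum_kp_kb_k=0 .$$
Then $\mathsf{Avg}(\infty,\gamma)$ is exactly the map $w\mapsto(1-\gamma)w$. Training to convergence thus rescales the model about a fixed center, which nobody has to store.

### B. CONVERGENCE ANALYSIS OF FEDHORNER

#### 1) NOTATION

Let $\rho=\sqrt{2\Gamma_0/\mu}$, $H_\theta=H-\theta I$ and $\|x\|_\theta^2=x^TH_\theta x$. Since $\theta\le\mu/2$, it holds that $H/2\preceq H_\theta\preceq H$. The map applied by Phase II is written as $w\mapsto Pw+v$, and
$$A=PH_\theta/\Lambda .$$

The standard Chebyshev estimate and the choice of $n$ give
$$\max_{x\in[a,1]}|r(x)|\le2\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^n\le2e^{-2n\sqrt a}\le\frac18\sqrt{\varepsilon/\chi}.\tag{5}$$
The roots of $r$ lie in $[a,1]$, and the $e_j$ are the elementary symmetric polynomials of their reciprocals. Using also $1\le T_n(y)\le(2y)^n$ for $y\ge1$,
$$0<s_j\le e_1\le n/a,\qquad e_j\le r(-1)\le7^n .\tag{6}$$
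Finally, $a\Lambda\ge\mu/81$. Hence $\theta s_j/\Lambda\le81n\theta/\mu\le1/16$, and the Phase III learning rates lie in $[\frac{15}{16},1)$.

#### 2) KEY LEMMAS AND PROOFS

**Lemma 1 (Bounding the instance).** *The following bounds hold:*
$$\sum_kp_k\|b_k\|\le\rho,\qquad\|w^*\|\le\rho,\qquad\|w_0\|\le2\rho,\qquad\|w^*\|_\theta\le\sqrt\delta\,\rho .$$

*Proof.* Let $d_k=w^*-b_k$. Since $2\Gamma=\sum_kp_kd_k^TH_kd_k$,
$$\|w^*\|^2+\sum_kp_k\|b_k\|^2=\sum_kp_k\|d_k\|^2\le2\Gamma/\mu\le\rho^2 .$$
This gives the first two bounds. Strong convexity gives $\|w_0-w^*\|\le\rho$, and hence the third.

For the fourth, note that $\sum_kp_kd_k=w^*$ and $\sum_kp_kH_kd_k=\nabla F(w^*)=0$. By Cauchy–Schwarz and Assumption 2,
$$\|w^*\|_\theta^2\le\langle w^*,Hw^*\rangle=\sum_kp_k\langle(H-H_k)w^*,d_k\rangle\le\delta\|w^*\|\rho\le\delta\rho^2 .\qquad\blacksquare$$

**Lemma 2 (Local training as a preconditioner).** *In both variants, $P$ is symmetric, $\|v\|\le\ell\rho$, and*
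$$\frac{\Lambda}{81\chi}H^{-1}\preceq P\preceq\Lambda H^{-1}.\tag{7}$$
*Consequently, $A$ is self-adjoint for $\|\cdot\|_\theta$ and has its spectrum in $[a,1]$.*

*Proof.* Each round of the block is non-expansive. By (4) and Lemma 1, it sends $0$ to a vector of norm at most $\rho$. Thus $\|v\|\le\ell\rho$.

*Variant A.* Let $Q=I-\eta H$ and define
$$B_j=I+\sum_kp_kQ_k^{4^j},\quad\bar B_j=I+Q^{4^j},\quad S=B_{m-1}\cdots B_0,\quad\bar S=\bar B_{m-1}\cdots\bar B_0 .$$
The linear part of $\mathsf{Avg}(4^j,\frac12)$ is $B_j/2$. Hence $P=4^{-m}S^TS$, which is symmetric. The choice of $m$ gives $\frac1{8\lambda}<4^m\eta\le\frac1{2\lambda}$.

The matrix $\bar S$ is estimated first. For $q\in[0,1]$, let $\nu(q)=\prod_{j<m}(1+q^{4^j})$. Binary expansion and a comparison of neighboring factors give, respectively,
$$(1-q)\,\nu(q)\,\nu(q^2)=1-q^{4^m},\qquad\nu(q^2)\le\nu(q)\le2\nu(q^2).$$
Therefore $1-q^{4^m}\le(1-q)\nu(q)^2\le2$. Every eigenvalue $q$ of $Q$ satisfies $1-q^{4^m}\ge1-e^{-1/(8\chi)}\ge1/(9\chi)$. Since $\bar S=\nu(Q)$,
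$$\frac1{9\chi}(\eta H)^{-1}\preceq\bar S^2\preceq2(\eta H)^{-1}.\tag{8}$$

Next, $S$ is compared with $\bar S$. Assumption 2 gives $\sum_kp_k\|(H-H_k)x\|\le\delta\|x\|$ for every $x$. Together with the identity
$$Q_k^E-Q^E=\eta\sum_{i<E}Q_k^i(H-H_k)Q^{E-1-i},$$
this yields $\|B_j-\bar B_j\|\le4^j\eta\delta$.

Let $D_j=\bar B_{m-1}\cdots\bar B_{j+1}$, so that $D_{m-1}=I$ and $D_{-1}=\bar S$. These matrices satisfy $\|D_j\|\le2^{m-1-j}$ and $\|D_j^{-1}\|\le1$. With factors ordered from $j=m-1$ on the left to $j=0$ on the right,
$$S\bar S^{-1}=\prod_jD_jB_jD_{j-1}^{-1}=\prod_j\Big(I+D_j(B_j-\bar B_j)D_{j-1}^{-1}\Big).$$
The norms of the perturbation terms sum to at most
$$\sum_{j<m}2^{m-1-j}4^j\eta\delta\le\tfrac12\,4^m\eta\delta\le\tfrac14 .$$
Hence $\|S\bar S^{-1}-I\|\le e^{1/4}-1<\frac13$, which implies $\frac49\bar S^2\preceq S^TS\preceq\frac{16}9\bar S^2$. Combining this with (8) proves (7).

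*Variant B.* Let $X_k=H_k+\lambda I$, $X=H+\lambda I$ and $C_k=H_k-H$. Then $P=\lambda\sum_kp_kX_k^{-1}$, and
$$X_k^{-1}=X^{-1}-X^{-1}C_kX^{-1}+X^{-1}C_kX_k^{-1}C_kX^{-1}.$$
The middle term averages to zero. The average of the last term lies between $0$ and $(\delta^2/\lambda)X^{-2}\preceq X^{-1}$. Thus $\lambda X^{-1}\preceq P\preceq2\lambda X^{-1}$. Since $H\preceq X\preceq2\chi H$, (7) follows.

In both variants $H_\theta A$ is symmetric, and $A$ is similar to $P^{1/2}H_\theta P^{1/2}/\Lambda$. The spectral bound follows from (7) and $H/2\preceq H_\theta\preceq H$. $\blacksquare$

**Lemma 3 (Horner identity).** *Let $E_*=\infty$ and define*
$$\tilde w=w^*+\theta H_\theta^{-1}w^*+\frac\theta\Lambda A^{-1}v .$$
*Then Algorithm 1 returns $\tilde w-r(A)\tilde w$. If a vector $\xi_t$ is added to the output of each round $t$, the returned model changes by at most $7^n\sqrt L\sum_t\|\xi_t\|$ in the norm $\|\cdot\|_\theta$.*

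*Proof.* Let $y_j$ be the model after the cycle with index $j$. The initial round produces $y_{n+1}=0$. Phase I maps $w$ to
$$w-\theta^{-1}H(w-w^*)=\theta^{-1}(Hw^*-H_\theta w).$$
Phase II applies $w\mapsto Pw+v$, and Phase III multiplies by $\theta s_j/\Lambda$. Therefore
$$y_j=\frac{s_j}\Lambda\Big(P(Hw^*-H_\theta y_{j+1})+\theta v\Big)=s_jA(\tilde w-y_{j+1}).\tag{9}$$
The vectors $z_j=\tilde w-y_j$ satisfy $z_{n+1}=\tilde w$ and $z_j=\tilde w-s_jAz_{j+1}$. This is Horner's rule. Since $s_1\cdots s_j=e_j$,
$$z_1=\sum_{j=0}^ne_j(-A)^j\tilde w=r(A)\tilde w .$$

A perturbation of a round's output passes only through non-expansive rounds until the current cycle ends. It is therefore equivalent to a perturbation $\xi$ of some $y_{j+1}$, with $0\le j\le n$, of no larger Euclidean norm. By (9), this changes $y_1$ by $e_j(-A)^j\xi$. By (6) and Lemma 2, the $\theta$-norm of this change is at most $7^n\sqrt L\|\xi\|$. The effects add because all rounds are affine. $\blacksquare$

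#### 3) THE MAIN THEOREM

**Theorem 1 (Convergence of FedHorner).** *Under Assumptions 1–2, for every initial model, Algorithm 1 returns $w_R$ with*
$$F(w_R)-F^*\le\varepsilon\,\Gamma_0 .$$
*The schedule depends only on $(\mu,L,\delta,\varepsilon)$. With $\chi=1+\delta/\mu$, its length is*

- *$R=O\big(\sqrt\chi\,\log(2\kappa)\log(2\chi/\varepsilon)\big)$ for Variant A, which uses only FedAvg rounds;*
- *$R=O\big(\sqrt\chi\,\log(2\chi/\varepsilon)\big)$ for Variant B.*

*All learning rates are positive, and the server learning rates are at most polynomial in $\kappa/\varepsilon$. It suffices to take $E_*=O(\kappa R\log(2\kappa/\varepsilon))$. If $E_*=\infty$, then $\Gamma_0$ can be replaced by $\Gamma$.*

*Proof.* First let $E_*=\infty$. By Lemmas 1–2, the bound $a\Lambda\ge\mu/81$ and the choice of $\theta$,
$$\|\tilde w-w^*\|_\theta\le\theta\rho\sqrt{2/\mu}+\frac{81\theta}\mu\sqrt L\,\ell\rho\le\frac{81(\ell+1)\theta\sqrt L}\mu\,\rho\le\frac{\sqrt{\varepsilon\mu}}{16}\,\rho .$$
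Lemma 3 gives
$$w_R-w^*=-r(A)w^*+(I-r(A))(\tilde w-w^*).$$
By (5) and Lemma 2, $r(A)$ has operator norm at most $\frac18\sqrt{\varepsilon/\chi}$ for $\|\cdot\|_\theta$. By Lemma 1, $\|w^*\|_\theta\le\sqrt{\chi\mu}\,\rho$. Hence
$$\|w_R-w^*\|_\theta\le\Big(\frac18+\frac2{16}\Big)\sqrt{\varepsilon\mu}\,\rho=\frac14\sqrt{\varepsilon\mu}\,\rho .$$

Now let $E_*$ be finite. By (4), each round satisfies $\|w^+\|+\rho\le(1+\bar\gamma)(\|w\|+\rho)$. All iterates therefore satisfy $\|w_t\|+\rho\le3\rho(1+\bar\gamma)^R$. At the same input, a round with $E_*$ steps differs from its version with $E=\infty$ by
$$\xi=\gamma\sum_kp_kQ_k^{E_*}(w-b_k),\qquad\|\xi\|\le3\rho(1+\bar\gamma)^Re^{-E_*/(2\kappa)} .$$
By Lemma 3 and (3), these differences change the output by at most $\frac14\sqrt{\varepsilon\mu}\,\rho$ in the $\theta$-norm. In both cases,
$$F(w_R)-F^*\le\|w_R-w^*\|_\theta^2\le\tfrac14\varepsilon\mu\rho^2\le\varepsilon\Gamma_0 .$$

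The bounds on $R$, $\bar\gamma$ and $E_*$ follow from their definitions and $\chi\le\kappa$. When $E_*=\infty$, the output does not depend on $w_0$. The bound may then be applied with $w_0=w^*$, for which $\Gamma_0=\Gamma$. $\blacksquare$

#### 4) DISCUSSION

Theorem 1 is consistent with [4]–[6], because $w^*$ need not be a fixed point of the individual rounds. Local training has a useful linear part $P$ and a harmful offset $v$. Phase I magnifies the global gradient by $1/\theta$ before local training acts on it. Phase III undoes the magnification, which shrinks the offset by the factor $\theta$.

The usual preconditioned step $w-P\nabla F(w)$ would also require the old model, which Phase I has overwritten. Horner's rule avoids this requirement. It only multiplies the current vector by a matrix and adds a fixed vector, which the clients regenerate from their data in every cycle.

### C. LOWER BOUNDS

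In this subsection there are two clients of equal weight, and $w_0=0$. The centering $\sum_kp_kb_k=0$ is no longer imposed. For $x\in\mathbb R^N$, the conventions $x_0=1$ and $x_{N+1}=0$ are used. The span of the first $j$ coordinate vectors is denoted by $V_j$.

**Lemma 4 (Nesterov's chain).** *For $M\ge\mu$, the minimizer $x^\circ$ of $\frac\mu2\|x\|^2+\frac M8\sum_{j=0}^N(x_j-x_{j+1})^2$ satisfies*
$$x_N^\circ\ge\tfrac12\sqrt{\mu/M}\;e^{-2N\sqrt{\mu/M}} .$$

*Proof.* Let $q\in(0,1)$ solve $q+1/q=2+4\mu/M$. The optimality equations give
$$x_j^\circ=\frac{q^j-q^{2N+2-j}}{1-q^{2N+2}},$$
so $x_N^\circ\ge q^N(1-q)$. The inequality $2\cosh h\ge2+h^2$ gives $q\ge e^{-2\sqrt{\mu/M}}$. Also $q\ge1/6$, so $(1-q)^2=4q\mu/M\ge\mu/(4M)$. $\blacksquare$

#### 1) OPTIMALITY OF THE RATE

Call a method *span-respecting* if it has two properties. The server forms only linear combinations of the vectors it has received. Also, whenever everything received by client $k$ lies in a subspace $V$ with $\nabla F_k(V)\subseteq V$, its messages lie in $V$. This allows control variates, momentum, exact local solves and any number of vectors per message. The next result is the argument of [15] in the present normalization.

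**Theorem 2.** *Let $\delta\ge\mu$ and $L\ge\mu+2\delta$. For every $R$, there is an instance satisfying Assumptions 1–2 on which every span-respecting method has*
$$F(w_R)-F^*\ge\frac{\mu^2}{4\delta^2}\,e^{-3(R+1)\sqrt{\mu/\delta}}\;\Gamma_0 .$$

*Proof.* Let $N=R+1$ and $F_k(x)=\frac\mu2\|x\|^2+\frac\delta2\sum_j(x_j-x_{j+1})^2$. The sum runs over the even $j\in\{0,\dots,N\}$ for one client and over the odd $j$ for the other. Both Hessians lie between $\mu I$ and $(\mu+2\delta)I$, so $\|H_k-H\|\le\delta$.

The gradient map of the client holding term $j$ preserves $V_{j+1}$, and that of the other client preserves $V_j$. By induction, $w_R\in V_R$, so its error is at least $\frac\mu2(w_N^*)^2$. Lemma 4 with $M=2\delta$ and the bound $\Gamma_0\le F(0)=\delta/4$ complete the proof. $\blacksquare$

In this parameter range, Variant B is therefore optimal up to a constant factor whenever $\varepsilon\le(2\chi)^{-3}$.

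#### 2) NECESSITY OF LONG SERVER STEPS

**Theorem 3.** *Let $\delta\ge\mu$ and $1\le R\le(\kappa-3)/8$. There is a two-dimensional instance satisfying Assumptions 1–2 with the following property. Every schedule of $R$ FedAvg or FedProx rounds, with client learning rates in $(0,1/L]$ and server learning rates in $[0,2]$, has*
$$F(w_R)-F^*\ge\frac{\Gamma_0}{80R}.$$

*Proof.* Take
$$H_\pm=\mu\begin{pmatrix}2&\pm1\\\pm1&8R+2\end{pmatrix},\qquad b_\pm=(0,\pm1)^T .$$
The eigenvalues lie in $[\mu,L]$, and $\|H_\pm-H\|=\mu$. Direct calculation gives $w^*=(\frac12,0)^T$ and $\Gamma_0=(4R+1)\mu\le5R\mu$.

By symmetry, every global model has the form $(u,0)^T$. Writing $\Pi=\Pi_+$, equation (4) becomes
$$u^+=\big(1-\gamma(1-\Pi_{11})\big)u-\gamma\Pi_{12}.$$
Since $\Pi$ commutes with $H_+$, it holds that $8R\,\Pi_{12}=\Pi_{22}-\Pi_{11}$. Together with $0\preceq\Pi\preceq I$, this gives $|u^+|\le|u|+1/(4R)$. After $R$ rounds $|u|\le\frac14$, and the error is $\mu(u-\frac12)^2\ge\mu/16$. $\blacksquare$

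#### 3) NON-QUADRATIC OBJECTIVES

**Theorem 4.** *Let $\kappa\ge15$ and $R\ge1$. There are $\mu$-strongly convex, $L$-smooth objectives $F_\pm$ whose gradients differ by a constant multiple of $\mathbf 1$, with the following property. Every schedule of $R$ FedAvg or FedProx rounds, with client learning rates in $(0,1/L]$ and arbitrary real server learning rates, has*
$$F(w_R)-F^*\ge\kappa^{-14}\,e^{-34(R+1)/\sqrt\kappa}\;\Gamma_0 .$$

*Proof.* A hard function is placed inside a ball, and the mean shift drives each client out of the ball before local training can make progress. Set
$$N=R+1,\quad M=\frac L{15},\quad c=M\kappa,\quad\omega=4\sqrt\kappa,\quad\tau=\frac{e^{-8N/\sqrt\kappa}}{\kappa^{3/2}\sqrt N},\quad\zeta=\frac{2L\omega^2}\tau .$$
For $w=(x,u)\in\mathbb R^N\times\mathbb R$, define
$$f(x)=\frac M8\sum_{j=0}^N\big(|x_j-x_{j+1}|-\tau\big)_+^2,\qquad g(w)=M\|w\|^2-f(x)-c .$$
Let $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+/c\}$. The objectives are
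$$F(w)=\frac\mu2\|w\|^2+f(x)+\varphi(g(w)),\qquad F_\pm(w)=F(w)\mp\zeta u .$$
Rounds commute with rotations, so the $u$-axis can afterwards be aligned with $\mathbf 1$.

*Step 1: regularity.* The function $f$ is convex and $M$-smooth, so $g$ is strongly convex and $2M$-smooth. Moreover,
$$f(x)\le\tfrac M8(2\|x\|+1)^2\le\tfrac{3M}4\|x\|^2+\tfrac{3M}8,$$
which gives $g(w)\ge\frac M4\|w\|^2-2c$. Wherever $g\le c$, it follows that $\|\nabla g\|^2\le4M(g-\min g)\le12Mc$.

Put $\alpha=\varphi'(g(w))\in[0,1]$. The gradient of $F$ is locally Lipschitz, and almost everywhere
$$\nabla^2F=\mu I+(1-\alpha)\nabla^2f+2M\alpha I+\varphi''(g)\nabla g\nabla g^T .$$
This matrix lies between $\mu I$ and $(\mu+14M)I\preceq LI$. The gradient itself is
$$\nabla F(w)=\beta w+(1-\alpha)\big(\nabla f(x),0\big),\qquad\beta=\mu+2M\alpha\in[\mu,L].\tag{10}$$
If $\|w\|\ge\omega$, then $g(w)\ge c$ and $\alpha=1$. Since $\|\nabla f(0)\|\le M/4$, the last term of (10) has norm at most $L\omega$ everywhere.

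*Step 2: each round reveals at most one coordinate.* Suppose a round starts at $(x,0)$ with $x\in V_j$, and consider the client $F_+$.

A gradient step of size $\eta_i$ gives $u_{i+1}=(1-\eta_i\beta_i)u_i+\eta_i\zeta$. Note that $\zeta\ge2L\omega$. Thus $u_i<\omega$ implies $u_{i+1}\ge u_i+\eta_i\zeta/2$, while $u_i\ge\omega$ implies $u_{i+1}\ge\omega$.

At an iterate with $u_i<\omega$, the preceding step sizes therefore sum to at most $2\omega/\zeta$. By (10), that iterate has $|x_{j+1}|\le2L\omega^2/\zeta=\tau$. If its coordinates beyond $j+1$ are zero, the corresponding partial derivatives of $f$ vanish. At an iterate with $u_i\ge\omega$, the term involving $f$ is absent from (10). By induction, $x$ remains in $V_{j+1}$ throughout local training.

For a FedProx round with parameter $\lambda\ge0$, where $\lambda=0$ also covers $E=\infty$, the output $(x',u')$ satisfies
$$(\beta+\lambda)u'=\zeta,\qquad(\beta+\lambda)x'+(1-\alpha)\nabla f(x')=\lambda x .$$
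If $\alpha=1$, then $x'\in V_j$. Otherwise $u'<\omega$, so $\beta+\lambda>\zeta/\omega$ and $|x_i'|\le L\omega^2/\zeta=\tau/2$ for all $i>j$. The partial derivatives of $f$ beyond coordinate $j+1$ then vanish, and $x'\in V_{j+1}$.

The client $F_-$ returns the mirror image in $u$, so the next global model lies in $V_{j+1}\times\{0\}$. After $R$ rounds, $x_N=0$.

*Step 3: the error.* Let $x^*$ minimize $\frac\mu2\|x\|^2+f(x)$. Then $\|x^*\|^2\le2f(0)/\mu\le\kappa$, so $g(x^*,0)\le0$. Since $\varphi\ge0$, it follows that $w^*=(x^*,0)$.

Setting $\tau=0$ in $f$ gives the chain of Lemma 4 and changes $\nabla f$ by at most $M\tau\sqrt N/2$ in norm. By strong convexity, $\|x^*-x^\circ\|\le\kappa\sqrt N\tau/30$. Lemma 4 gives $x_N^\circ\ge\kappa\sqrt N\tau$. Hence $x_N^*\ge\tau$, and the error is at least $\mu\tau^2/2$.

Finally, $\Gamma_0\le\max_\pm\|\nabla F_\pm(0)\|^2/(2\mu)\le\zeta^2/\mu$. Using $N^2\le\kappa e^{2N/\sqrt\kappa}$ and $\kappa^3>2048$,
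$$\frac{F(w_R)-F^*}{\Gamma_0}\ge\frac{\tau^4}{2048\,\kappa^4}\ge\kappa^{-14}e^{-34N/\sqrt\kappa}.\qquad\blacksquare$$

## V. DISCUSSION

### A. ANALYZING THE RESULTS

Table 1 compares the bounds for similar clients.

**TABLE 1.** Rounds needed for relative error $\varepsilon$ when $\delta=\mu$ and $\kappa$ is large.

| Objectives | Method | Rounds |
|---|---|---|
| Quadratic | Any schedule with $\gamma\in[0,2]$ | $\Omega(\min\{\kappa,1/\varepsilon\})$ |
| Quadratic | FedHorner, Variant A | $O(\log\kappa\,\log(2/\varepsilon))$ |
| Quadratic | FedHorner, Variant B | $O(\log(2/\varepsilon))$ |
| Quadratic | Any span-respecting method, small $\varepsilon$ | $\Omega(\log(1/\varepsilon))$ |
| Smooth, strongly convex | Any schedule, $\varepsilon\le\kappa^{-15}$ | $\Omega(\sqrt\kappa\log(1/\varepsilon))$ |

On quadratics, the gap in rounds between FedAvg and drift-corrected methods is thus a consequence of how FedAvg is tuned. With a suitable schedule, FedAvg comes within a logarithmic factor of the optimum, and its dependence on $\delta/\mu$ improves on the guarantee for SCAFFOLD.

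Theorem 4 also identifies a setting in which the projection of [2] provides something that tuning cannot. On its instance, both clients have the same projected gradient and $\mathbf 1^T(w_0-w^*)=0$. FedZMG without weight decay therefore reaches any accuracy in one sufficiently long round. Every schedule covered by the theorem needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds at high accuracy on this family.

### B. LIMITATIONS AND FUTURE WORK

Theorem 1 assumes quadratic objectives, full participation and exact gradients, and it concerns only the final model. No experiments are reported.

The schedule is also numerically sensitive. The amplification factor $7^n$ in Lemma 3 is polynomial in $1/\varepsilon$ when $\delta=O(\mu)$, but it grows exponentially with $\sqrt{\delta/\mu}$. FedHorner should therefore be read as a result on round complexity, rather than as a method ready for noisy devices. Whether the same rate is attainable with polynomial amplification remains open, as does the necessity of the factor $\log(2\kappa)$ in Variant A.

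Theorems 3 and 4 concern FedAvg and FedProx rounds in which all clients follow the same rule. They do not exclude other stateless optimizers. For example, a DANE-type step can be split into two stateless rounds if one client may be treated differently from the rest.

## VI. CONCLUSION

On quadratic objectives, client-drift can be removed without changing what FedAvg stores or transmits. A predetermined schedule attains the optimal round complexity under Hessian similarity up to one logarithmic factor, and adding FedProx rounds removes that factor. Long server steps are necessary for this result. For general smooth, strongly convex objectives, scheduling the rounds cannot achieve it.
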